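# Dynamic Pricing and Learning with an Inherited Price History

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider dynamic pricing when customers compare the current price with the average of all past prices. For linear demand, Agrawal and Tang (2024) give an algorithm with $\widetilde O(\sqrt T)$ regret over $T$ rounds for a seller who starts learning when the product is launched. We ask how late the seller can start.

Suppose the reference price already averages $N\le T$ prices. We show that for loss-averse customers the minimax regret is

$$\widetilde\Theta\Big(\sqrt T+\min\{N^{3/4},\,(NT)^{1/3}\}\Big).$$

Thus the square-root rate extends to histories of length about $T^{2/3}$ and no further, and a history as long as the horizon forces regret $T^{2/3}$. The history term in the lower bound applies even to a seller who is told the whole demand curve at the inherited reference price. The matching algorithm plays optimal price curves in fast-forward, and then deliberately overshoots the reference price so that it can learn on the way down.

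## 1 Introduction

Customers judge a price against a reference price formed from earlier prices. Online platforms often supply this reference themselves, by displaying a long-run average. Agrawal and Tang (2024) model this with the *averaging reference mechanism* (ARM), in which the reference price is the mean of all past prices. For linear demand they show that the seller can learn the model at a cost of $\widetilde O(\sqrt T)$, as if there were no reference effects.

Their algorithm starts at launch, when the average has few terms and is easy to move. It steers the reference price to two test levels and measures demand at each. But a seller who adopts a pricing algorithm has usually been selling for some time. If the average already has $N$ terms, moving it by a constant takes $\Omega(N)$ rounds. For a hotel with one year of price history and a one-year horizon, this approach gives no sublinear guarantee.

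We determine how much of this cost is unavoidable. We use the demand model and dynamics of Agrawal and Tang, and start the clock at time $N$.

### 1.1 Our Contributions and Results

For loss-averse customers, we obtain the following minimax rates up to logarithmic factors.

| Age of the product | $N\le T^{2/3}$ | $T^{2/3}\le N\le T^{4/5}$ | $T^{4/5}\le N\le T$ |
|---|---|---|---|
| Minimax regret | $\sqrt T$ | $N^{3/4}$ | $(NT)^{1/3}$ |

**A lower bound for established products.** In Theorem 1 we construct two linear markets with the same demand curve at the inherited reference price. In the first, the seller should never change her price. In the second, she should raise the reference price, and delay makes this more expensive. She must act before she can tell the markets apart. Both satisfy the assumptions of Agrawal and Tang, so the bound applies to their whole parameter class.

**A matching algorithm.** Theorem 2 attains these rates. In particular, square-root regret remains possible for $\sqrt T\ll N\le T^{2/3}$, where a single reset of the reference price takes far more than $\sqrt T$ rounds. The upper bound covers loss-averse and loss-neutral customers and an interior initial reference price. We do not prove it for gain-seeking customers.

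**Structure of optimal prices.** Hardy's inequality shows that total revenue is strongly concave in the price curve (Lemma 3.2). The optimal curve of the continuous-time problem is then given by one scalar differential equation (Proposition 1). We need this because the markdown curve of Agrawal and Tang, started at time $N$, is only guaranteed to be within $\widetilde O(N)$ of optimal.

### 1.2 Related Work

**Pricing with reference effects.** Under exponential smoothing, Fibich et al. (2003) solve continuous-time problems with asymmetric reference effects. Popescu and Wu (2007) show that loss aversion creates an interval of steady states, and our first market uses the same phenomenon. Agrawal and Tang (2024) introduce ARM and study its full-information problem from any starting time. Their learning guarantee is for $N=1$.

**Pricing and learning.** Without reference effects, the $\Omega(\sqrt T)$ bound is due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). We repeat the standard argument for completeness. Kazerouni and Van Roy (2017) study Thompson sampling with reference effects, and den Boer and Keskin (2022) obtain square-root regret for loss-averse customers with short memory. In Bu et al. (2022), a sales history is data that helps the seller. Here the history slows down the state that she needs to explore. Starting high and learning while descending is familiar from markdown-constrained learning (Jia et al., 2024).

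**Learning with a slowly moving state.** Agrawal et al. (2021) obtain regret of order $m^{2/3}$ under the Bass model with market size $m$. Amichay and Mansour (2025) obtain $T^{4/5}$ for rested bandits with linear drift. Our lower bound shares their idea that a parameter multiplying a slow state is initially almost invisible. The dependence on $N$ comes from a feature specific to ARM: the cost of moving the state grows with time.

## 2 Problem Formulation

A seller posts prices $p_t\in[0,1]$ in rounds $t=N,\dots,E-1$, where $E=N+T$ and $1\le N\le T$. She observes $D_t=D(p_t,r_t)+Z_t$, where

$$D(p,r)=b-ap+\eta^+(r-p)^+-\eta^-(p-r)^+ .$$

The shocks $Z_t\in[-1,1]$ are i.i.d. with mean zero. We write $\mathsf{Rev}(p,r)=pD(p,r)$.

**The reference-price dynamics.** Starting from an inherited value $r_N$,

$$r_{t+1}=\frac{t\,r_t+p_t}{t+1}.$$

The case $N=1$ is the model of Agrawal and Tang with price cap $1$.

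**Assumption 2.1.** *Fix $\gamma\in(0,1/5]$. We have $r_N\in[\gamma,1-\gamma]$, and $\theta=(a,b,\eta^+,\eta^-)$ lies in the convex set*

$$\mathcal I=\{\theta\in[0,1]^4:\ \eta^+\le\eta^-,\quad a+\eta^-\le b\le 2a-\gamma\}.$$

The first inequality says that customers are loss-averse or loss-neutral. The second says that expected demand is nonnegative. The third keeps the static optimal price $b/2a$ away from the cap and $a$ away from zero. Together they give $a-\eta^-\ge\gamma$.

**Regret.** The seller knows $N,T,r_N,\gamma$, but not $\theta$. The regret of a price sequence is the largest achievable value of $\sum_t\mathsf{Rev}(p_t,r_t)$ minus its own value. Let $\mathbf{REG}^*(N,T)$ be the infimum over algorithms of the worst-case expected regret, over all $\theta$, $r_N$ and shock distributions as above.

Throughout, $L=\ln T$, and $T$ is large enough in terms of $\gamma$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between lines.

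## 3 Characterizing the Optimal Pricing Policy

In this section $\theta$ is known. The proofs are in Appendix A.

### 3.1 A Fluid Model and Its Concavity

We plan in continuous time. From a *state* $(t,r(t))$, a measurable curve $p:[t,E]\to[0,1]$ has reference price and revenue

$$r(s)=\frac{t\,r(t)+\int_t^s p}{s},\qquad J(p)=\int_t^E\mathsf{Rev}(p(s),r(s))\,ds .$$

Let $V(t,r(t))=\sup_pJ(p)$. The *gap* of a piece of curve on $[t,t']$ is

$$\mathsf{Gap}=V(t,r(t))-\int_t^{t'}\mathsf{Rev}(p,r)\,ds-V(t',r(t'))\ \ge 0 .$$

Gaps of consecutive pieces add. To *round* a piece with integer endpoints is to replace it by its average on each interval $[s,s+1)$.

**Lemma 3.1.** *(a) Curves from the same state satisfy $|J(p)-J(\tilde p)|\le CL\int|p-\tilde p|$. Hence a piece of length $n$ has gap at most $CLn$, and altering a piece on a set of measure $n$ changes its gap by at most $CLn$.*

*(b) Rounding preserves the reference prices at integer times and raises the gap by at most $CL$. The regret of a price sequence is at most the gap of its step function plus $CL$.*

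**Lemma 3.2.** *(a) For $\alpha\in[0,1]$,*

$$V(t,\alpha r'+(1-\alpha)r)\ge\alpha V(t,r')+(1-\alpha)V(t,r)-\alpha t(r-r')^2 .$$

*(b) If $p'$ is optimal for $\theta'\in\mathcal I$ and $\|\theta-\theta'\|\le\epsilon$, then its gap under $\theta$ is at most $CT\epsilon^2$.*

### 3.2 The Optimal Curve and Its Stability

Let $\eta(\omega)$ be the point of $[\eta^+,\eta^-]$ nearest to $\omega$, and define

$$\kappa(\omega)=\frac{\omega-\eta(\omega)}{2(a+\eta(\omega))},\qquad f(\omega)=\omega+2(a+\eta(\omega))\kappa(\omega)^2,\qquad \bar\omega(r)=\eta^-+2(a+\eta^-)\frac{1-r}{r}.$$

A *candidate* from the state $(t,r(t))$ is a curve $p=r(1+k)$ with $k=\kappa(\omega)$, where the continuous function $\omega$ is determined by a time $t_0\in[t,E]$ as follows.

- If $t_0>t$, then $\omega=\bar\omega(r)$ on $[t,t_0]$, so that $p=1$ there.
- If $t_0=t$, then $\omega(t)$ may be any point of $[-a,\bar\omega(r(t))]$.
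- After $t_0$, we have $s\,\dot\omega=-f(\omega)$.

We write $W=r(\omega+2a)$.

**Proposition 1.** *Suppose $r(t)\ge\gamma/2$. Every candidate is a feasible nonincreasing price curve. It satisfies $-a\le\omega\le C\min\{1,t_0/s\}$, and $k$ is $C$-Lipschitz in $\ln s$. Some candidate has $W(E)=b$. That candidate is optimal, and its prices are at least $1/2$.*

The reference price therefore rises while $\omega>\eta^-$, stays fixed while $\omega\in[\eta^+,\eta^-]$, and falls while $\omega<\eta^+$. The next lemma bounds the effect of a parameter error on the near future, with only logarithmic dependence on $T$.

**Lemma 3.3.** *Let $p,p'$ be the optimal candidates for $\theta,\theta'\in\mathcal I$ from a common state with $r(t)\ge\gamma/2$, and let $\|\theta-\theta'\|\le\epsilon$.*

*(a) We have $\sup|r-r'|\le\int_t^E|k-k'|\,ds/s\le C\epsilon L^2$. For $n\le t$, the restriction of $p'$ to $[t,t+n]$ has gap at most $Ct\epsilon L^3$ under $\theta$.*

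*(b) If $\epsilon L^2\le1$ and $p(t),p'(t)<1$, then $|\omega-\omega'|+|k-k'|\le C(t/s+\epsilon)$.*

## 4 Learning under an Inherited History

### 4.1 The Learning Challenges

**Challenge one: a hidden parameter.** With $A^\pm=a+\eta^\pm$, demand can be written as

$$D(p,r)=b-ar+A^+(r-p)^+-A^-(p-r)^+ . \tag{1}$$

Experiments at the reference price $r_N$ reveal $A^+$, $A^-$ and $b-ar_N$. They do not reveal $a$, because the demand $D+\xi(r-r_N)$ has the same linear form and agrees with $D$ at $r_N$.

**Challenge two: moving and waiting are both costly.** The following heuristic explains the rates. With loss-averse customers, moving the reference price by $\delta$ can cost order $N\delta$. If the hidden term $\xi$ calls for a higher reference price, postponing the move by $m$ rounds costs order $\xi m$. Equating the two costs gives $\delta=\xi m/N$. Detecting $\xi$ requires $m\xi^2\delta^2\ge1$, so the loss is $(N^2/\xi)^{1/3}$.

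Smaller values of $\xi$ are thus harder, subject to two limits. The move pays off only if $\xi\gtrsim N/T$. The seller can also make the move as a precaution, at cost $N\xi$, and this is the cheaper option when $\xi\lesssim N^{-1/4}$. These two limits give $(NT)^{1/3}$ and $N^{3/4}$.

### 4.2 Solution Ideas and the Learning Algorithm

The regret budget is

$$B=\big\lceil\sqrt T+\min\{N^{3/4},(NT)^{1/3}\}\big\rceil .$$

**Two experiments.** After estimating $A^\pm$ and $b-ar_N$, we estimate $a$ in one of two ways.

- $\mathsf{Probe}(q,m)$, for even $m$, posts $q$ for $m/2$ rounds, then $z\in\{0,1\}$ for $B$ rounds, then $q$ for $m/2$ rounds. Let $\rho_i$ be the reference price in the $i$th round of the last part minus that in the $i$th round of the first part. We choose $z$ to maximize $\|\rho\|$.
- A *drift of speed* $\nu\ge1/T$ is a block of between $ct$ and $t$ rounds, starting at a time $t\ge\sqrt T$, in which $p_s-r_s$ has a fixed sign and magnitude at least $\nu$.

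Each experiment produces a new estimate $\hat\theta\in\mathcal I$, defined in Lemma 5.4.

**Fast-forwarding.** Following a plausible optimal curve for $n$ rounds may exceed the budget by a factor $K$. Posting its average price for $n/K$ rounds divides that cost by $K$, up to an error proportional to the movement of the reference price. We choose the curve that moves the reference price most, so that a large error comes with a large amount of information.

**Overshooting.** Lifting the reference price by $\delta$ near time $N$ costs order $N\delta$. Keeping the lift until a much later time $M$, and then releasing it, adds only order $N\delta+M\delta^2$. This permits an experiment much longer than the history.

**Algorithm 1.** All curves are rounded before posting. The constant $C_0$ is large and $c_0$ is small, and $(t,r)$ denotes the current state.

1. *Calibration.* Sample each price $q\in\{0,r_N,1\}$ a total of $B$ times. After each sample, post $r_N-(q-r_N)/j$ for $j=\lceil1/\gamma\rceil$ rounds, which restores the reference price $r_N$. Estimate $A^\pm$ and $b-ar_N$ from the sample means and (1). Pick any $\hat\theta\in\mathcal I$.
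2. If $N\le BL^4$, run $\mathsf{Probe}(r_N,2B)$ and go to line 6.
3. *Fast-forward.* For each power of two $K\in[4,B^2/N]$, in decreasing order:
   - Let $\Theta$ be the set of parameters in $\mathcal I$ within $\epsilon_K=C_0\sqrt{KNL}/B$ of $\hat\theta$.
   - Let $X(x)=\max_{\theta'\in\Theta}\big|\int_t^{t+x}(p^{\theta'}(s)-r)\,ds\big|$, where $p^{\theta'}$ is optimal for $\theta'$ from $(t,r)$.
   - Let $n$ be the smallest $x\le\gamma N/10$ with $xX(x)=KBN$, or $n=\gamma N/10$ if there is none.
   - Let $q$ be the average on $[t,t+n]$ of a curve attaining $X(n)$. Run $\mathsf{Probe}(q,m)$ with $m=2\lceil n/(2K)\rceil$.
4. If $N\ge T^{4/5}$, go to line 6.
5. *Overshoot.* Let $p'$ be optimal for $\hat\theta$ from $(t,r)$.
   - (a) If $p'(t)\ge r+\gamma/4$, follow $p'$ for $\lfloor c_0t\rfloor$ rounds and use them as a drift.
   - (b) Otherwise put $\delta=L^3B/N$ and $M=\lfloor N^2/(4B)\rfloor$. Let $\phi$ rise from $\phi(t)=0$ to $\delta$ with slope $\gamma/(8t)$, stay there until time $M$, and fall linearly to $\delta/2$ at time $2M$. Follow $p'+\phi+s\dot\phi$ until $2M$, and use $[M,2M)$ as a drift.
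6. *Exploitation.* Follow the optimal curve for $\hat\theta$ until the end.

The maximum defining $X$ exists by compactness and Lemma 3.3(a), and $X$ is $1$-Lipschitz with $X(0)=0$. We make no claim about running time.

## 5 Regret Analysis

**Theorem 1.** *For all $1\le N\le T$,*

$$\mathbf{REG}^*(N,T)\ge c\Big(\sqrt T+\min\{N^{3/4},(NT)^{1/3}\}\Big).$$

*For $N\ge T^{2/3}$, the bound holds on a known pair of instances with the same demand curve $D(\cdot,r_N)$.*

**Theorem 2.** *For all $1\le N\le T$, Algorithm 1 has expected regret at most*

$$C\Big(\sqrt T+\min\{N^{3/4},(NT)^{1/3}\}\Big)\ln^9T .$$

By the last sentence of Theorem 1, unlimited past sales data collected at the reference price $r_N$ would not remove the history term. The lemmas below are proved in Appendix B.

### 5.1 Proof of Theorem 1

**Step 1: Reducing to a test.** Take $r_N=2/3$, and let the shocks have density $\cos^2(\pi z/2)$ on $[-1,1]$. We use a stopped form of Le Cam's two-point method.

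**Lemma 5.1.** *Consider instances with demands $D^0,D^1$ and a measurable set of price prefixes of a fixed length, called passive. Suppose that:*

- *along every passive prefix, $\sum_t(D^1-D^0)^2(p_t,r_t)\le1/16$;*
- *every sequence without a passive prefix has regret at least $R$ under $D^0$;*
- *every sequence with a passive prefix has regret at least $R$ under $D^1$.*

*Then every algorithm has expected regret at least $R/4$ on one of the two instances.*

**Step 2: Constructing the markets.** Suppose $N\ge T^{2/3}$, and set

$$\eta_0=\frac1{400},\qquad \mu=\frac{\eta_0N}{4E},\qquad \xi=\frac1{16}\max\Big\{\frac NT,\ N^{-1/4}\Big\},$$

$$\theta^0=\big(\tfrac12,\ \tfrac23+\mu,\ 0,\ \eta_0\big),\qquad \theta^1=\big(\tfrac12-\xi,\ \tfrac23+\mu-\tfrac23\xi,\ \xi,\ \eta_0+\xi\big).$$

Both lie in $\mathcal I$, since $a+\eta^-=\frac12+\eta_0\le b$ and $2a-b\ge\frac14-\mu$. Write $x=p-\frac23$ and $y=r-\frac23$. Then $D^1-D^0=\xi y$, which vanishes at $r_N$. Define

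$$h=\Big\lfloor\frac{(N^2/\xi^4)^{1/3}}{200}\Big\rfloor\le\frac N4,\qquad \delta_0=10^{-7}\,\frac{\xi h}{N}.$$

Call a prefix of length $2h$ passive if $|y_t|\le\delta_0$ for all $N\le t\le N+2h$.

**Lemma 5.2 (Cost of moving).** *Under $\theta^0$, every sequence has regret at least $\frac{\eta_0}{4}N\max_{t\le E}|y_t|$.*

**Lemma 5.3 (Cost of waiting).** *Under $\theta^1$, every sequence with a passive prefix has regret at least $c\,\xi h$.*

**Step 3: Combining the bounds.** Along a passive prefix, $\sum(D^1-D^0)^2\le2h\xi^2\delta_0^2\le1/16$. By Lemmas 5.2 and 5.3, Lemma 5.1 applies with

$$R=c\,\xi h\ge c(N^2/\xi)^{1/3}\ge c\min\{N^{3/4},(NT)^{1/3}\}.$$

This minimum is at least $\sqrt T$, which proves the theorem for $N\ge T^{2/3}$.

For $N<T^{2/3}$ the classical bound suffices. Take no reference effects, $D^0=\frac23-\frac p2$, and $D^1=D^0+\xi x$ with $\xi=T^{-1/4}$. Call a full sequence passive if $\sum x_t^2\le\xi^2T/16$. Under $D^0$ the regret is $\frac12\sum x_t^2$. Under $D^1$ a round earns $\frac23\xi x-(\frac12-\xi)x^2$ more than at $x=0$. The optimum thus gains at least $\frac29\xi^2T$, while a passive sequence gains at most $\frac16\xi^2T$. Lemma 5.1 applies with $R=\sqrt T/32$. ∎

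**Remark 1.** The bound $\Omega(T^{2/3})$ at $N=T$ also holds for loss-neutral customers. Take $\eta_0=\mu=0$ and $\xi=1/16$ in Step 2. The proof of Lemma 5.3 is unchanged. By Cauchy–Schwarz, a non-passive sequence has regret $\frac12\sum x_t^2\ge(N\delta_0)^2/(4h)\ge cN^{2/3}$ under $\theta^0$.

### 5.2 Proof of Theorem 2

**Step 1: Bounding the estimation error.** By Hoeffding's inequality, the calibration estimates have error at most $C\sqrt{L/B}$ with probability at least $1-T^{-2}$. We work on this event.

**Lemma 5.4.** *Each experiment yields $\hat\theta\in\mathcal I$ for which the following holds with conditional probability at least $1-T^{-2}$.*

*(a) For $\mathsf{Probe}(q,m)$ from $(t,r)$ with $m\le2t$,*

$$\|\hat\theta-\theta\|\le C\sqrt L\big(B^{-1/2}+\|\rho\|^{-1}\big),\qquad \|\rho\|\ge c\sqrt m\ \frac{\max\{B,\ m|q-r|\}}{t+m+B}.$$

*(b) For a drift of speed $\nu$ starting at time $t$, $\ \|\hat\theta-\theta\|\le CL^2\big(B^{-1/2}+(\nu\sqrt t)^{-1}\big)$.*

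There are $O(L)$ experiments, so failures contribute $O(1)$ to the expected regret. We assume from now on that none occurs.

If $N\le BL^4$, line 2 gives error at most $CL^{9/2}B^{-1/2}$. Lemmas 3.1 and 3.2(b) then bound the regret by $CBL+CL^9T/B\le CBL^9$. So assume $N>BL^4$.

**Step 2: Bounding the cost of fast-forwarding.**

**Lemma 5.5.** *From a state $(t,r)$, let $p$ be optimal for $\theta$ and let $p'$ be any curve. Let $n\le\min\{t,E-t\}$ and $\alpha\in(0,1)$. Suppose $X(x)$ bounds both $|\int_t^{t+x}(p-r)|$ and $|\int_t^{t+x}(p'-r)|$ for $x\le n$. If $q$ is the average of $p'$ on $[t,t+n]$, then*

$$\mathsf{Gap}\big(q\text{ on }[t,t+\alpha n]\big)\le\alpha\,\mathsf{Gap}\big(p'\text{ on }[t,t+n]\big)+\frac{C\alpha}{t}\Big(nX(n)+\int_0^nX\Big).$$

In line 3, we have $K\le B\le N/L^4$ and $X(x)\le x$, so $n\ge K$. Hence $\alpha=m/n$ lies in $[1/K,3/K]$. Lines 1 and 3 together use at most $0.15\gamma N+CBL\le\gamma N/4$ rounds. Throughout them,

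$$t\le(1+\gamma/4)N,\qquad r\in[\tfrac34\gamma,\ 1-\tfrac34\gamma]. \tag{2}$$

We claim that $\theta\in\Theta$ in every iteration. In the first, $\Theta=\mathcal I$. For the inductive step, note that $m\ge n/K$ and $m|q-r|\ge X(n)/K$. If $nX(n)=KBN$, bounding the maximum in Lemma 5.4(a) by the geometric mean gives

$$\|\rho\|^2\ge c\,\frac nK\cdot\frac{B\,X(n)/K}{N^2}=\frac{cB^2}{KN}.$$

If instead $n=\gamma N/10$, then $\|\rho\|^2\ge cmB^2/N^2\ge cB^2/(KN)$ as well. These constants do not depend on $C_0$. For $C_0$ large, the new error is therefore at most $\epsilon_{K/2}$, which proves the claim.

Now let $p'$ be the curve attaining $X(n)$. By Lemmas 3.2(b) and 3.3(a), its gap on $[t,t+n]$ is at most

$$C\min\{T\epsilon_K^2,\ N\epsilon_KL^3\}\le CL^4K\min\Big\{\frac{NT}{B^2},\ \frac{N^{3/2}}{B}\Big\}\le CL^4KB .$$

The last inequality holds because $B^3\ge NT$ or $B^2\ge N^{3/2}$. Also $X(x)\le\min\{x,KBN/x\}$ on $(0,n]$, so $nX(n)+\int_0^nX\le CKBNL$. By Lemma 5.5, posting $q$ for $m$ rounds has gap at most $CBL^4$.

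The probe is obtained from this piece by appending $B$ rounds and altering at most $2B$. By Lemma 3.1(a), its gap is also at most $CBL^4$. Line 3 thus has total gap at most $CBL^5$, and it ends with error

$$\epsilon\le C\sqrt{NL}/B. \tag{3}$$

**Step 3: Bounding the cost of overshooting.** Suppose $N<T^{4/5}$. Then $B\ge N^{3/4}$, so (3) gives $\epsilon\le C\sqrt L\,B/N$. Consequently,

$$\epsilon L^2=o(\delta),\qquad \delta\le1/L,\qquad t/M=o(\delta),\qquad 2M\le T. \tag{4}$$

In case (a), $k'(t)\ge\gamma/4$, and $k'$ is $C$-Lipschitz in $\ln s$. For small $c_0$, it follows that $p'-r'\ge c$ throughout the block. By Lemma 3.3(a), the gap is at most $CN\epsilon L^3\le CBL^4$. Case (b) is covered by the following lemma.

**Lemma 5.6.** *Under (2) and (4), the curve in line 5(b) is feasible and has gap at most $C(N\delta+M\delta^2)\le CBL^6$. On $[M,2M]$, its price is at least $\delta/4$ below its reference price.*

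Rounding preserves a lower bound on the speed, because the rounded price satisfies

$$p_s-r_s=(s+1)\int_s^{s+1}\frac{p(u)-r(u)}{u}\,du .$$

We therefore obtain a drift of speed $c$ at time $t$, or one of speed $\delta/4$ at time $M$. Since $t\ge B$ and $\delta^2M\ge B$, Lemma 5.4(b) gives error at most $CL^2B^{-1/2}$ in both cases.

**Step 4: Adding up the regret.** Lines 1, 3 and 5, including rounding, have total gap at most $CBL^6$. We bound line 6 by Lemma 3.2(b). If $N\ge T^{4/5}$, then (3) gives gap at most $CLNT/B^2\le CLB$. Otherwise Step 3 gives gap at most $CL^4T/B\le CL^4B$. Lemma 3.1(b) completes the proof. ∎

## 6 Conclusions and Future Directions

Under ARM, the difficulty of learning depends on when learning starts. For $N\le T$ and loss-averse customers, square-root regret is possible, up to logarithmic factors, exactly when $N=\widetilde O(T^{2/3})$.

**Algorithm design.** The lower bound applies to any class containing our two markets, while the upper bound uses concavity and an interior initial reference price. We leave open whether the same rate holds for gain-seeking customers, or for a product that has always been sold at the price cap. We also have not treated $N>T$ or optimized the logarithmic factors.

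**Customer behavior.** Our waiting cost arises because the average becomes harder to move in every round. It would be interesting to find the corresponding rates for a sliding-window average, whose inertia stays constant.

## A Missing Proofs in Section 3

Since $\eta^+\le\eta^-$,

$$\mathsf{Rev}(p,r)=\min_{\eta\in[\eta^+,\eta^-]}p\,\big(b-ap+\eta(r-p)\big).$$

Thus $\mathsf{Rev}$ is concave and $C$-Lipschitz in $p$, and $1$-Lipschitz in $r$. For measurable $\eta:[t,E]\to[\eta^+,\eta^-]$, let $J_\eta(p)=\int p\,(b-ap+\eta(r-p))$. Then $J=\min_\eta J_\eta$.

**Proof of Lemma 3.1.** Part (a) follows from $|r(s)-\tilde r(s)|\le\frac1s\int|p-\tilde p|$.

For (b), the reference price moves by at most $1/s$ on $[s,s+1]$. Freezing it at the start of each round therefore changes any revenue by at most $\sum_s1/s\le CL$. With frozen reference prices, a step function earns exactly its discrete revenue, and rounding cannot lower revenue, by Jensen's inequality. Rounding preserves $\int p$ on each round, and hence the reference prices at integer times. ∎

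**Proof of Lemma 3.2.** Take curves $p,\tilde p$ on $[t,E]$, possibly with different initial reference prices. Put $u=\tilde p-p$ and $y=\tilde r-r$. Then $y(s)$ is the average over $[0,s]$ of the function equal to $y(t)$ on $[0,t]$ and to $u$ afterwards. Hardy's inequality, $\int_0^\infty(\frac1s\int_0^sg)^2ds\le4\int_0^\infty g^2$ (Hardy et al., 1952), gives

$$\|y\|_2^2\le4\big(t\,y(t)^2+\|u\|_2^2\big). \tag{5}$$

The functional $J_\eta$ is quadratic in the curve and the initial reference price, with second-order term $-Q_\eta$. Since $u(y-u)\le y^2/4$,

$$Q_\eta=\int\big(au^2-\eta u(y-u)\big)\ge a\|u\|_2^2-\frac{\eta^-}4\|y\|_2^2\ge\gamma\|u\|_2^2-t\,y(t)^2 .$$

Taking the minimum over $\eta$,

$$J(\alpha\tilde p+(1-\alpha)p)\ge\alpha J(\tilde p)+(1-\alpha)J(p)+\alpha(1-\alpha)\big(\gamma\|u\|_2^2-t\,y(t)^2\big).$$

This proves (a).

For (b), apply this inequality under $\theta'$ at its maximizer $p'$, and let $\alpha\to0$. It shows that any curve $p'+u$ from the same state loses at least $\gamma\|u\|_2^2$ under $\theta'$. The difference of the revenue functions of $\theta$ and $\theta'$ is $C\epsilon$-Lipschitz in $(p,r)$. By (5), under $\theta$,

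$$J(p'+u)-J(p')\le C\epsilon\sqrt T\|u\|_2-\gamma\|u\|_2^2\le CT\epsilon^2 .\qquad∎$$

**Proof of Proposition 1.** We have $f(-a)=(\eta^+-a)/2<0$, so $\omega\ge-a$ is preserved, and $k\ge\kappa(-a)=-1/2$. Up to $t_0$, we have $\omega\le\bar\omega(\gamma/2)$. After $t_0$, the product $s\omega$ is nonincreasing, because $f(\omega)\ge\omega$. This gives the bounds on $\omega$. The Lipschitz bound on $k$ follows from the differential equation, and from $k=1/r-1$ before $t_0$.

Write $\eta=\eta(\omega)$. Using $s\dot r=rk$ and $\omega=\eta+2(a+\eta)k$, we find that after $t_0$

$$2(a+\eta)p=W+\eta r,\qquad s\dot W=-\eta p. \tag{6}$$

Where $k\ne0$, the function $\eta$ is locally constant, so $2(a+\eta)s\dot p=-\eta r\le0$. Almost everywhere on $\{k=0\}$ we have $\dot p=0$. Thus $p$ is nonincreasing. It is feasible because $0<p\le p(t)\le1$.

Now increase $\omega(t)$ from $-a$ to $\bar\omega(r(t))$, and then increase $t_0$ from $t$ to $E$. The value $W(E)$ varies continuously. For the first candidate, $W(E)\le W(t)=a\,r(t)\le b$. For the last, $W(E)=2(a+\eta^-)-\eta^-r(E)\ge2a>b$. So some candidate has $W(E)=b$.

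For this candidate, and its function $\eta$, the gradient of $J_\eta$ at $p$ is

$$b-2(a+\eta(s))p(s)+\eta(s)r(s)+\int_s^E\frac{\eta(u)p(u)}u\,du .$$

By (6), it vanishes after $t_0$. Before $t_0$, where $p=1$, its derivative is $-\eta^-r/s\le0$, so it is nonnegative. Hence $p$ maximizes the concave functional $J_\eta$.

Moreover, $\eta=\eta^-$ where $p>r$ and $\eta=\eta^+$ where $p<r$, so $J(p)=J_\eta(p)$. As $J\le J_\eta$, the curve $p$ is optimal. Finally, $W\ge b\ge a+\eta$ after $t_0$, and (6) gives $p\ge1/2$. ∎

**Proof of Lemma 3.3.** We first compare two candidates for the same parameter. Label them so that the first has the later $t_0$, or the larger $\omega(t)$ if these times agree. While the first is at the cap, the monotonicity of $p_2\le1$ gives

$$\frac{s\,r_2(s)}{p_2(s)}\ge t\,r(t)+s-t=s\,r_1(s).$$

So $k_2\le1/r_1-1$, and hence $\omega_2\le\bar\omega(r_1)=\omega_1$. Afterwards both solve the same scalar equation, and the order persists. Since $\ln r(E)=\ln r(t)+\int k\,ds/s$,

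$$\int_t^E|k_1-k_2|\,\frac{ds}s\le\big|\ln W_1(E)-\ln W_2(E)\big|. \tag{7}$$

Next we compare candidates for different parameters. The functions $f$ and $\kappa$ are $C$-Lipschitz in $(\omega,\theta)$ on the relevant range, and $f$ is convex with derivative $1+2\kappa$. Apply convexity at the smaller of $\omega,\omega'$. Wherever both candidates follow their differential equations, this gives, almost everywhere,

$$s\frac{d}{ds}|\omega-\omega'|\le-\big(1+2\min\{k,k'\}\big)|\omega-\omega'|+C\epsilon\le C\epsilon. \tag{8}$$

(a) Let $\tilde p$ be the candidate for $\theta'$ with the same $t_0$ as $p$. If $t_0=t$, start it from the admissible value nearest to $\omega(t)$. Then $|\omega(t_0)-\tilde\omega(t_0)|\le C\epsilon$, and (8) gives $|\omega-\tilde\omega|+|k-\tilde k|\le C\epsilon L$ everywhere. Therefore $\int|k-\tilde k|\,ds/s\le C\epsilon L^2$.

All of $\omega+2a$, $\tilde\omega+2a'$, $b$ and $b'$ are at least $\gamma$, and $W(E)=b$. It follows that $|\ln\tilde W(E)-\ln b'|\le C\epsilon L^2$. Applying (7) to $\tilde p$ and $p'$ proves the integral bound.

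The bound on $r-r'$ follows from $|r-r'|\le|\ln r-\ln r'|$. Hence $\int_t^{t+n}|p-p'|\le Ct\epsilon L^2$, and Lemma 3.1(a) bounds the gap.

(b) Both candidates have $t_0=t$. Optimal prices are at least $1/2$, so $r\ge\gamma/2$ throughout. By (a), for $s_1\le s_2$,

$$\int_{s_1}^{s_2}\min\{k,k'\}\,\frac{ds}s\ge\ln\frac{r(s_2)}{r(s_1)}-C\ge-C .$$

The decay factor in (8) between $s_1$ and $s_2$ is therefore at most $Cs_1/s_2$. Grönwall's inequality gives $|\omega-\omega'|\le C(t/s+\epsilon)$, and the bound on $|k-k'|$ follows. ∎

## B Missing Proofs in Section 5

### B.1 Proofs for the Lower Bound

**Proof of Lemma 5.1.** The square root of the shock density has a derivative with squared $L^2$ norm $\pi^2/4$. So the Hellinger affinity between this density and its shift by $u$ is at least $1-\pi^2u^2/8\ge1-2u^2$.

Fix the algorithm's random seed. Stop the interaction at the end of the prefix, or just before observing a demand that would bring $\sum(D^1-D^0)^2$ above $1/16$. The stopped history determines whether the prefix is passive.

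If a budget $\beta$ remains, the two laws of the remaining stopped history have affinity at least $1-2\beta$. This follows by backward induction from

$$(1-2u^2)\big(1-2(\beta-u^2)\big)\ge1-2\beta .$$

The full affinity is thus at least $7/8$, and the total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$. Hence $\Pr_0[\text{not passive}]+\Pr_1[\text{passive}]\ge1/2$. This remains true after averaging over the seed, and the lemma follows. ∎

In the next two proofs we measure revenue relative to posting $2/3$ forever. One round then earns

$$g^0(p,r)=\mu x-\tfrac12x^2-\eta_0p(p-r)^+,\qquad g^1(p,r)=g^0(p,r)+\xi py .$$

Let $G^0,G^1$ be the corresponding totals. The dynamics give $t\,y_t=\sum_{N\le s<t}x_s$ and $y_{t+1}-y_t=(p_t-r_t)/(t+1)$.

**Proof of Lemma 5.2.** We have $\frac12x^2+\eta_0p(p-r)^+\ge\frac{\eta_0}2(p-r)^+$. This is clear for $p\ge1/2$, and for $p<1/2$ it follows from $\frac12x^2\ge\frac1{72}$.

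Let $U=\sum_t(p_t-r_t)^+$. For every $t$ we have $y_t\le U/N$ and $y_E\le y_t+U/N$. Therefore

$$G^0\le\mu Ey_E-\frac{\eta_0}2U\le\frac{\eta_0}4(Ny_t-U)\qquad\text{for every }t .$$

This gives $G^0\le\frac{\eta_0}4N\min_ty_t$. Taking $t=N$ also gives $G^0\le-\frac{\eta_0}4U\le-\frac{\eta_0}4N\max_ty_t$. The constant price $2/3$ earns $G^0=0$. ∎

**Proof of Lemma 5.3.** Put $Y=\xi/2500$. We distinguish two cases.

*Case 1: $y_t<Y$ for all $t\le E$.* Since $G^0\le0$, the sequence earns $G^1\le\xi YT$.

For comparison, let $z=\xi/100$ and $n=\lceil N/2\rceil$. Post $x=z(N+n)/n\le3z$ for $n$ rounds, which brings $y$ to $z$, and post $x=z$ afterwards. Using $T-n\ge3T/8$ and $N/T\le16\xi$, this earns at least

$$-\tfrac92z^2T-3\eta_0zN+\tfrac14\xi zT\ge0.085\,\xi zT\ge2\xi YT .$$

The regret is therefore at least $\xi YT\ge NY/16\ge c\,\xi h$.

*Case 2: there is a first time $\tau\le E$ with $y_\tau\ge Y$.* Since $\delta_0<Y$, we have $\tau>N+2h$. We improve the sequence by making the same climb $h$ rounds earlier. Write $\Delta_t=y_{t+1}-y_t$. The new sequence has three parts.

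1. For $h$ rounds, post $x=(N+h)y_{N+2h}/h$. This reaches the reference price $r_{N+2h}$ at time $N+h$.
2. For $N+2h\le t<\tau$, post $p_t-h\Delta_t$ at time $t-h$. This price equals $r_t+(t-h+1)\Delta_t$. It lies between $r_t$ and $p_t$, and moves the reference price from $r_t$ to $r_{t+1}$.
3. Post $r_\tau$ for $h$ rounds.

The state is now $(\tau,r_\tau)$, and we continue with the original sequence.

The first $2h$ rounds of the original sequence earn at most $\mu(N+2h)\delta_0+2h\xi\delta_0\le N\delta_0$. In part 1, $|x|\le2N\delta_0/h<10^{-7}$ and $y$ lies between $0$ and $x$. Each round there earns at least $-|x|$, so part 1 earns at least $-2N\delta_0$.

For part 2, define

$$\psi(y)=\eta_0(\tfrac23+y)-\mu+(1-\xi)y,\qquad \Psi(y)=\int_0^y\psi .$$

The function $g^1(\cdot,r)$ is concave, and $-\psi(y)$ is a supergradient at $p=r$. So $g^1(p,r)+\psi(y)p$ does not decrease when $p$ moves toward $r$. Part 2 therefore improves on the corresponding original rounds by at least

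$$h\sum_t\psi(y_t)\Delta_t\ge h\Big(\Psi(y_\tau)-\Psi(y_{N+2h})-\sum_t\Delta_t^2\Big)\ge h\Psi(y_\tau)-h\delta_0-1 .$$

Here we used $d\psi/dy\le2$ and $\sum\Delta_t^2\le1/N$.

Part 3 earns $h\,g^1(r_\tau,r_\tau)$, and direct calculation gives

$$\Psi(y)+g^1(r,r)=(\eta_0+\xi)\big(\tfrac23y+\tfrac12y^2\big).$$

Since $\eta_0+\xi\ge1/400$, the total improvement is at least

$$\tfrac23(\eta_0+\xi)hY-4N\delta_0-1\ge2\cdot10^{-7}\xi h-1\ge c\,\xi h .\qquad∎$$

### B.2 Proofs for the Upper Bound

**Proof of Lemma 5.4.** The prices of an experiment are fixed before it starts. Choose weights $w_s$ on its rounds with $\sum w_s=0$ and $\sum w_sr_s=1$, and set

$$\hat a=-\sum_sw_s\big(D_s-\hat A^+(r_s-p_s)^++\hat A^-(p_s-r_s)^+\big).$$

Recover the other three parameters from $\hat a$ and the calibration estimates, and project onto $\mathcal I$. By (1) and Hoeffding's inequality, with probability at least $1-T^{-2}$,

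$$\|\hat\theta-\theta\|\le C\sqrt L\big((1+\beta)B^{-1/2}+\|w\|\big), \tag{9}$$

where $\beta=|\sum w_s(r_s-p_s)^+|+|\sum w_s(p_s-r_s)^+|$.

(a) Give weight $\rho_i/\|\rho\|^2$ to the $i$th round of the last part, and the opposite weight to the $i$th round of the first part. Paired rounds have the same price, so $\beta\le2$. Also $\|w\|=\sqrt2/\|\rho\|$, and (9) gives the error bound.

The vector $\rho$ is an affine function of the middle price $z\in[0,1]$. The better endpoint therefore has norm at least $\max\{\frac12\|\rho(1)-\rho(0)\|,\|\rho(q)\|\}$. Put $t'=t+m+B$. Every coordinate of $\rho(1)-\rho(0)$ is at least $B/t'$. When $z=q$, we have $r_s-q=t(r-q)/s$, so every coordinate of $\rho(q)$ has magnitude at least $m|q-r|/(4t')$. This gives the bound on $\|\rho\|$.

(b) Take $2\lceil\log_2T\rceil+3$ consecutive windows in the block, of equal length $\ell\ge ct/L$. Let $U_j\in[\ell\nu,\ell]$ be the sum of $|p_s-r_s|$ over window $j$. Start at the middle window, and move to a neighbor whenever its sum is more than twice the current one. After at most $\log_2T$ moves, we stop at an interior window with $U_{j-1},U_{j+1}\le2U_j$.

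Let $\Delta$ be the mean reference price in window $j+1$ minus that in window $j-1$. The reference price is monotone, so $|\Delta|\ge U_j/(2t)$. Use the weights $\pm1/(\ell\Delta)$ on windows $j\pm1$. Then

$$\beta\le\frac{4U_j}{\ell|\Delta|}\le CL,\qquad \|w\|=\frac{\sqrt2}{\sqrt\ell\,|\Delta|}\le\frac{CL^{3/2}}{\nu\sqrt t},$$

and (9) gives the claim. ∎

**Proof of Lemma 5.5.** Let $S(x)=\int_t^{t+x}(p-r)$, so that the reference price of $p$ at time $t+x$ is $r+S(x)/(t+x)$. Define $S'$ in the same way from $p'$. Let $R,R'$ be the revenues of $p,p'$ on $[t,t+n]$ under $\theta$.

Consider the curve that posts $q$ until $t+\alpha n$, and then posts $p(t+x)$ at time $t+\alpha n+(1-\alpha)x$, for $0\le x\le n$.

During the first part, its reference price is within $X(n)/t$ of $r$. By concavity in the price, this part earns at least

$$\alpha\int_t^{t+n}\mathsf{Rev}(p'(s),r)\,ds-\frac{\alpha nX(n)}t\ge\alpha R'-\frac\alpha t\Big(nX(n)+\int_0^nX\Big).$$

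During the second part, its reference price differs from that of $p$ at the corresponding moment by

$$\left|\frac{\alpha S'(n)+(1-\alpha)S(x)}{t+x+\alpha(n-x)}-\frac{S(x)}{t+x}\right|\le\frac\alpha t\big(X(n)+2X(x)\big),$$

where we used $n\le t$. This part thus earns at least $(1-\alpha)R-\frac\alpha t\big(nX(n)+2\int_0^nX\big)$.

At time $t+n$, its reference price is exactly the mixture of those of $p'$ and $p$, with weights $\alpha$ and $1-\alpha$. By Lemma 3.2(a), the continuation value is at least the same mixture of their continuation values, minus

$$\frac{\alpha\,(S(n)-S'(n))^2}{t+n}\le\frac{2\alpha nX(n)}t .$$

Adding the three bounds, and using that $p$ has gap zero, proves the lemma. ∎

**Proof of Lemma 5.6.** The curve $p'+\phi+s\dot\phi$ has reference price $r'+\phi$. By (2) and Proposition 1, $1/2\le p'\le1-\gamma/2$. The rise of $\phi$ lasts $8t\delta/\gamma\le t$, so $-\delta\le s\dot\phi\le\gamma/4$ throughout. Hence the curve is feasible.

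On $[M,2M]$ we have $s\dot\phi\le-\delta/2$. Proposition 1 and (4) give $p'-r'\le Ct/M\le\delta/4$ there. This proves the last assertion.

To bound the gap, let $p$ be the optimal candidate for the true $\theta$. By Lemma 3.3(a) and (4),

$$\sup|r-r'|\le\int_t^E|k-k'|\,\frac{ds}s\le\frac\delta2 . \tag{10}$$

If $p(t)=1$, then $k(t)-k'(t)\ge\gamma/2$. The Lipschitz bound of Proposition 1 would then make this integral at least $c$, contradicting $\delta\le1/L$. So $p(t)<1$, and Lemma 3.3(b) applies. We record that

$$\int_t^{2M}\Big(\frac ts+\epsilon\Big)|k-k'|\,ds\le(t+2M\epsilon)\frac\delta2\le C(N\delta+M\delta^2). \tag{11}$$

Let $\tilde p$ equal our curve until $2M$ and equal $p$ afterwards. It suffices to bound $J(p)-J(\tilde p)$. With $\eta=\eta(\omega)$, the gradient of $J_\eta$ vanishes at $p$, and $J_\eta(p)=J(p)$. Using (5) for the quadratic term,

$$J(p)-J(\tilde p)=Q_\eta+J_\eta(\tilde p)-J(\tilde p)\le C\int_t^{2M}(\tilde p-p)^2\,ds+\int_t^E\Lambda_s(\tilde p-\tilde r)\,ds,$$

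where $\Lambda_s(v)=(\eta^--\eta(s))\,v^++(\eta(s)-\eta^+)(-v)^+$.

For the first integral, $|\tilde p-p|\le|k-k'|+C\delta+s|\dot\phi|$. Lemma 3.3(b) and (11) bound the contribution of $|k-k'|^2$. The other two terms contribute at most $C(N\delta+M\delta^2)$.

For the second integral, $\Lambda_s$ is subadditive and $\Lambda_s(p-r)=0$. Proposition 1 also gives

$$\eta(s)-\eta^+\le\max\{\omega(s),0\}\le Ct/s. \tag{12}$$

Before $2M$ we have $\tilde p-\tilde r=r'k'+s\dot\phi$. After $2M$ we have $\tilde p-\tilde r=(p-r)-(\tilde r-r)$. This leaves three contributions.

- *The term $r'k'$.* If $k'>0$, then $\omega'>\eta^--\epsilon$, so $\eta^--\eta\le|\omega-\omega'|+\epsilon$. This factor vanishes unless $k\le0$. If $k'<0$, the relevant factor is bounded by (12), and it vanishes unless $k\ge0$. In both cases $\Lambda_s(r'k')\le C(t/s+\epsilon)|k-k'|$, and (11) applies.
- *The term $s\dot\phi$.* The rise contributes at most $\int s\dot\phi\le2t\delta$. By (12), the descent contributes at most $Ct\delta$.
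- *The remaining surplus.* Since $\phi(2M)=\delta/2$, (10) gives $0\le\tilde r(2M)-r(2M)\le\delta$. Thus $0\le\tilde r-r\le2M\delta/s$ for $s\ge2M$. By (12), the contribution is at most $C\int_{2M}^\infty(t/s)(M\delta/s)\,ds\le Ct\delta$.

Since $t\le2N$, the total is at most $C(N\delta+M\delta^2)$. ∎
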